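# A sharp smoothness threshold for the $L_1$-consistency of normal mixtures with arbitrary mixing priors in three or more dimensions

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G07, 62G20

*Keywords:* Posterior consistency, normal mixture, Kullback–Leibler property, inverse Wishart prior, multivariate density estimation

**Abstract.** Location mixtures of normal densities are a standard prior for density estimation on $\mathbb R^d$. For a general prior on the mixing distribution, the metric entropy method requires that bandwidths below $h$ have prior probability at most $\exp(-ch^{-\kappa})$ with $\kappa\ge d$. We determine how far this exponent can be lowered. Let $d\ge3$, and let the kernel covariance be independent of the mixing distribution, with a regular prior of exponent $\kappa>0$. Consider positive continuous true densities whose square roots have Sobolev smoothness $\beta>0$. The Kullback–Leibler property implies $L_1$-consistency in probability, for all such densities and all mixing priors, if and only if $\kappa\ge d-4\min(\beta,1)$. For the inverse Wishart prior, the smoothness required in dimensions $3,4,5,6$ is exactly $1/4,1/2,3/4,1$. From dimension seven on, a suitable mixing prior with the Kullback–Leibler property is inconsistent even at a normal density.

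## 1. Introduction

A normal mixture prior has two ingredients: a prior on the mixing distribution and a prior on the covariance of the kernel. Many choices are in use for the first, while the second is usually inverse Wishart. It is natural to ask when the second ingredient protects the posterior from overfitting, whatever the first may be.

We use the model of Wu and Ghosal [12]. Let $\phi_d(x,\Sigma)$ be the centered normal density on $\mathbb R^d$ with covariance $\Sigma$, and let $\lambda_1(\Sigma)\le\dots\le\lambda_d(\Sigma)$ be the eigenvalues of $\Sigma$. For a probability measure $P$, put
$$f_{\Sigma,P}(x)=\int\phi_d(x-\theta,\Sigma)\,dP(\theta).$$
The prior on $(\Sigma,P)$ is $\Pi=\mu\times\Pi^*$, and we call $\Pi^*$ the mixing prior. The observations $\mathbb X_n=(X_1,\dots,X_n)$ are i.i.d. with density $f_0$. We write $f$ for $f_{\Sigma,P}$, $F$ and $F_0$ for the laws with densities $f$ and $f_0$, and $\|\cdot\|$ for the $L_1$-norm. The letters $c,C$ denote positive constants that do not depend on $n$.

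The Kullback–Leibler (KL) property holds at $f_0$ if $\Pi\{\int f_0\log(f_0/f)<\epsilon\}>0$ for every $\epsilon>0$. The posterior is $L_1$-consistent if $\Pi(\|f-f_0\|>\epsilon\mid\mathbb X_n)\to0$ in probability for every $\epsilon>0$. For $\beta>0$, let $\mathcal F_\beta$ be the class of positive continuous densities whose square roots lie in the $L_2$-Sobolev space $H^\beta(\mathbb R^d)$. For $\beta=1$ the Sobolev condition means finite Fisher information. No moment condition is imposed.

The KL property gives weak consistency by Schwartz [9], but it does not give $L_1$-consistency in general [2,3]. Sufficient conditions for univariate normal mixtures were found by Ghosal et al. [6] and Lijoi et al. [7]. Bariletto and Walker [1] recently removed all restrictions on the mixing prior for $d=1$, with an inverse gamma variance and a logarithmic moment of $f_0$. Their argument confines the posterior to bandwidths above some $h_n$ with $nh_n\to\infty$.

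In $d$ dimensions, Theorem 1 of [12] allows a general mixing prior. Used with the entropy bound of that paper, it needs $\mu\{\lambda_1\le h_n^2\}\le e^{-cn}$ for a sequence with $h_n^{-d}=O(n)$. If $\mu\{\lambda_1\le h^2\}$ behaves like $\exp(-h^{-\kappa})$, this means $\kappa\ge d$. The inverse Wishart prior has $\kappa=2$ and is excluded for $d\ge3$. Shen et al. [10] admit it in every dimension when $\Pi^*$ is a Dirichlet process, using the rapid decay of the stick-breaking weights. Canale and De Blasi [4] point out that this sieve does not readily extend to priors with slowly decaying weights.

We prove that for $d\ge3$, under the regularity conditions (B1) and (B2) on $\mu$ in Section 3, the exact requirement over $\mathcal F_\beta$ and all mixing priors is
$$\kappa\ge d-4\min(\beta,1).\tag{1}$$
The following heuristic explains the exponent for $\beta\le1$. Doubling a bandwidth $h$ gains about $h^{-\kappa}$ in log prior density and loses at most about $nh^{2\beta}$ in log likelihood. So the posterior avoids bandwidths much below $n^{-1/(\kappa+2\beta)}$. The sample has about $n^2h^d$ pairs of points within distance $h$, and these pairs penalize densities that oscillate at scale $h$. At $h=n^{-1/(\kappa+2\beta)}$, the inequality $n^2h^d\ge nh^{2\beta}$ is (1). Coincidences play a similar role in testing uniformity [8].

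As in [12] and [1], we use a sieve that is justified by the posterior. Ours has $nh_n^d\to0$, so the entropy bound is of no use on it. We replace that bound by an estimate of the gradient of the marginal likelihood with respect to the data.

Section 2 gives a consistency criterion based on this gradient. Section 3 studies the marginal likelihood under Gaussian smoothing. Section 4 proves that (1) is sufficient, and Section 5 constructs the counterexamples. Section 6 contains the main result, Theorem 4, and its application to Wishart-type priors. Two proofs are deferred to the Appendix.

## 2. $L_1$-consistency

In this section the prior $\Pi_n$ on $(\Sigma,P)$ may depend on $n$ and need not be a product. The data $\mathbb Y_n=(Y_1,\dots,Y_n)$ are i.i.d. with density $g_n$, and $\mathbb F_n$ is their empirical measure. Let $M_n(y)=\int\prod_i f(y_i)\,d\Pi_n$, and let $E_n$ denote posterior expectation.

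**Theorem 1.** *Let $d\ge3$, let $f_0$ be a positive continuous density, and let $g_n\to f_0$ locally uniformly. Suppose that $h_n>0$, $nh_n^d\to0$ and*

- (A1) *$\lambda_1(\Sigma)\ge h_n^2$ almost surely under $\Pi_n$;*
- (A2) *$\Pr\{M_n(\mathbb Y_n)\ge e^{-cn}\prod_i g_n(Y_i)\}\to1$ for every $c>0$;*
- (A3) *$E|\nabla\log M_n(\mathbb Y_n)|^2=o(n^2h_n^{d-2})$, where the gradient is taken in $\mathbb R^{nd}$.*

*Then $\Pi_n(\|f-f_0\|>\epsilon\mid\mathbb Y_n)\to0$ in probability for every $\epsilon>0$.*

We need two lemmas. The first is the classical argument of Schwartz [9] and Barron [2].

**Lemma 1.** *Assume (A2). Let $A_n$ be a set of triples $(\Sigma,P,y)$ with exponentially small probability under the joint law $\prod_if(y_i)\,dy\,d\Pi_n$. Then the posterior probability that $(\Sigma,P,\mathbb Y_n)\in A_n$ tends to zero in probability.*

**Proof.** Divide the numerator and denominator in Bayes' formula by $\prod_ig_n(Y_i)$. For some $c>0$ and large $n$, the numerator has mean at most $e^{-cn}$. The denominator exceeds $e^{-cn/2}$ with probability tending to one. $\square$

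Write $\langle\cdot\rangle_Q$ for the Lebesgue average over $Q$.

**Lemma 2.** *Let $Q\subset\mathbb R^d$, $d\ge3$, be a cube of side $\rho$, and let $G$ be positive and smooth. Let $G'\le G$ be a mixture, with respect to a finite measure, of normal densities with $\lambda_1\ge h^2$. Put $\ell=\langle\log G\rangle_Q$ and $\mathcal E^2=\langle|\nabla\log G|^2\rangle_Q$. Then $\langle|\log G-\ell|\rangle_Q\le C_d\rho\,\mathcal E$. If the ball with center $y$ and radius $r$ lies in $Q$, then*
$$\log G'(y)\le\ell+\frac{r^2}{2h^2}+C_d\,\mathcal E\Big(\frac{\rho^d}{r^{d-2}}\Big)^{1/2}.$$

**Proof.** The Sobolev–Poincaré inequality gives $\langle|\log G-\ell|^q\rangle_Q^{1/q}\le C_d\rho\,\mathcal E$ for $q=2d/(d-2)$. This implies the first claim. By Hölder's inequality, the average of $\log G-\ell$ over the ball is at most $C_d\rho\,\mathcal E(\rho/r)^{d/q}$.

The function $x\mapsto\log G'(x)+|x-y|^2/(2h^2)$ is convex, because mixtures of log-convex functions are log-convex. Its value at $y$ is therefore at most its average over the ball. Now use $G'\le G$. $\square$

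**Proof of Theorem 1.** Fix $\epsilon\in(0,1)$ and a cube $B$ with $F_0(B^c)<\epsilon$. Divide $B$ into $\lfloor(\epsilon^2n/2)^{1/d}\rfloor^d$ congruent cubes, called cells. Their side $\rho$ satisfies $n\rho^d\asymp1$. A bar over a function denotes averaging within cells. By the Cauchy–Schwarz inequality, Scheffé's lemma and continuity,
$$\limsup_n E\sum_Q|\mathbb F_n(Q)-F_0(Q)|\le\epsilon,\qquad\int_B|\bar f_0-f_0|\to0.\tag{2}$$

*Step 1: two observations in one cell.* Choose a cell $Q$ uniformly at random, and then independent uniform points $Z_1,Z_2,Z_3$ in $Q$, all independently of $\mathbb Y_n$. Put $\mathbb Y^*=(Z_1,Z_2,Y_3,\dots,Y_n)$. Let $N(y)$ count the indices $j\ge2$ for which $y_j$ lies in the cell of $y_1$, with $N(y)=0$ if $y_1\notin B$.

The density of $(Z_1,Z_2)$ is within constant factors of $(n-1)g_n(y_1)g_n(y_2)1\{y_1,y_2\text{ share a cell}\}$. Hence, for every $\Phi\ge0$ that is symmetric in its last $n-1$ arguments,
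$$E\Phi(\mathbb Y^*)\asymp E[N(\mathbb Y_n)\Phi(\mathbb Y_n)].$$
Applying this to $\Phi1\{N\le L\}$ gives
$$E[\Phi(\mathbb Y^*)1\{N(\mathbb Y^*)\le L\}]\le CL\,E\Phi(\mathbb Y_n).\tag{3}$$
The number of observations that are alone in a cell is at most the number of cells. So $\Pr\{Y_1\in B,N(\mathbb Y_n)=0\}\le\epsilon$, and for $0\le\Phi\le1$,
$$E[\Phi(\mathbb Y_n)1\{Y_1\in B\}]\le\epsilon+C\,E\Phi(\mathbb Y^*).\tag{4}$$

*Step 2: posterior draws are nearly constant on a cell.* Put
$$K(x,y)=M_n(x,y,Y_3,\dots,Y_n)=\int f(x)f(y)\,d\xi,\qquad d\xi=\prod_{i\ge3}f(Y_i)\,d\Pi_n,$$
and $K_{ij}=K(Z_i,Z_j)$. Let $\ell_j$ and $\mathcal E_j$ be the quantities of Lemma 2 for $G=G'=K(\cdot,Z_j)$ on $Q$.

By symmetry and (A3), $E|\nabla_{y_1}\log M_n(\mathbb Y_n)|^2=o(nh_n^{d-2})$. Choose $r_n=o(h_n)$ such that this expectation is $o(nr_n^{d-2})$. The count $N(\mathbb Y^*)$ has bounded mean and does not depend on the position of $Z_1$ within $Q$. Thus (3), with $\Phi=|\nabla_{y_1}\log M_n|^2$, gives $\mathcal E_2^2=o_P(nr_n^{d-2})$.

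Since $r_n=o(\rho)$, we also have $\rho\,\mathcal E_2=o_P(1)$, and the ball of radius $r_n$ about $Z_2$ lies in $Q$ with probability tending to one. Lemma 2 and exchangeability of the $Z_j$ yield
$$\log K_{ij}=\ell_j+o_P(1)\quad(i\ne j),\qquad\log K_{jj}\le\ell_j+o_P(1).$$
As $K_{ij}=K_{ji}$, the three $\ell_j$ differ by $o_P(1)$. The posterior mean of $|1-f(Z_3)/f(Z_1)|$ given the data $\mathbb Y^*$ is therefore
$$\frac1{K_{12}}\int|f(Z_1)-f(Z_3)|f(Z_2)\,d\xi\le\frac{(K_{11}+K_{33}-2K_{13})^{1/2}K_{22}^{1/2}}{K_{12}}=o_P(1).\tag{5}$$

*Step 3: conclusion.* Let $t_f=f/(f+f_0)$, which is a bounded Lipschitz function of $\log(f/f_0)$. For $y_1\in B$, let $\Phi(y)$ be the posterior mean of $|t_f(y_1)-\bar t_f(y_1)|$ given $y$, and put $\Phi=0$ otherwise. Since $f_0(Z_3)/f_0(Z_1)\to1$ uniformly, (5) gives $E\Phi(\mathbb Y^*)\to0$. By symmetry, (4) and (2),
$$EE_n\!\int t_f\,d\mathbb F_n\le2\epsilon+EE_n\sum_Q\mathbb F_n(Q)\langle t_f\rangle_Q+o(1)\le3\epsilon+EE_n\!\int t_f\,dF_0+o(1).$$
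Hoeffding's inequality and Lemma 1 give $EE_n|\int t_f\,d(\mathbb F_n-F)|\to0$. Hence $\limsup EE_n\int t_f(f-f_0)\le3\epsilon$. Finally,
$$\int t_f(f-f_0)=\frac12\int\frac{(f-f_0)^2}{f+f_0}\ge\frac14\|f-f_0\|^2,$$
and $\epsilon$ is arbitrary. $\square$

## 3. Smoothing the marginal likelihood

We return to the fixed prior $\Pi=\mu\times\Pi^*$. For $\kappa>0$ and constants $c_0,C_0>0$, consider the following conditions.

- (B1) The prior $\mu$ has a positive Lebesgue density $m$ on the positive definite matrices, $t\mapsto m(\Sigma+tI)$ is continuously differentiable, and
$$\frac{d}{dt}\log m(\Sigma+tI)\Big|_{t=0}\ge c_0\lambda_1(\Sigma)^{-1-\kappa/2}-C_0.$$
- (B2) For all small $h$, $\mu\{\lambda_d(\Sigma)\le h^2\}\ge\exp(-C_0h^{-\kappa})$.

Consistency will use only (B1), and the counterexamples only (B2).

For a set $A$ of pairs $(\Sigma,P)$, let $M_A(x)=\int_A\prod_if(x_i)\,d\Pi$. Write $M$ when $A$ is the whole space. Let $T_s$ be convolution with $\phi_{nd}(\cdot,sI)$. Applied to $\prod_if_{\Sigma,P}(x_i)$, it replaces $\Sigma$ by $\Sigma+sI$. Let $\Lambda_n(x)$ be the posterior mean of $\lambda_1^{-1-\kappa/2}$ given $\mathbb X_n=x$.

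**Lemma 3.** *Assume (B1), and let $S=\{\lambda_1\le h^2\}$. Then $M$ is smooth and*
$$T_sM\le e^{C_0s}M,\qquad T_{h^2}M_S\le e^{C_0h^2-ch^{-\kappa}}M,\qquad\frac{\Delta M}{M}\le2C_0-2c_0\Lambda_n.$$

**Proof.** Integrating (B1) gives
$$m(\Sigma)\le m(\Sigma+sI)\exp\{s(C_0-c_0\lambda_1(\Sigma+sI)^{-1-\kappa/2})\}.$$
Since $\Sigma$ and $P$ are independent, a change of variables shows that, for any set $A$ of matrices,
$$T_sM_A(x)\le\int_{\Sigma\in A+sI}\exp\{s(C_0-c_0\lambda_1^{-1-\kappa/2})\}\prod_if(x_i)\,d\Pi.\tag{6}$$
The first two claims follow.

Integrating the second claim over $x$ gives $\mu(S)\le e^{C_0h^2-ch^{-\kappa}}$. So $\lambda_1$ has negative moments of all orders, and $M$ has bounded derivatives of all orders. In particular, $(M-T_sM)/s\to-\Delta M/2$ as $s\downarrow0$. The third claim now follows from (6), with $A$ the whole space, and Fatou's lemma. $\square$

We shall use an integration by parts that underlies the Donsker–Varadhan formula [5]. For $G$ positive and smooth, and $U\in H^1$ with compact support,
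$$\int U^2\frac{\Delta G}{G}=\int|U\nabla\log G-\nabla U|^2-\int|\nabla U|^2.\tag{7}$$
To apply (7) *with cutoffs* to a general $U\in H^1$ means the following. We use $\chi(x/R)U(x)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one near the origin. We then let $R\to\infty$, using Fatou's lemma and the convergence of the last integral in (7).

For $f_0\in\mathcal F_\beta$, put $q_0=f_0$ and, for $s,v>0$,
$$q_s=f_0*\phi_d(\cdot,sI),\qquad J(s)=\int\frac{|\nabla q_s|^2}{q_s},\qquad\omega(v)=\int_0^vJ(s)\,ds.$$
Let $W$ be a standard Brownian motion in $\mathbb R^{nd}$, independent of $\mathbb X_n$. Then $\mathbb X_n+W_s$ is a sample from $q_s$, and direct integration gives
$$E\frac{q_w^{\otimes n}(\mathbb X_n+W_w)}{q_s^{\otimes n}(\mathbb X_n+W_s)}=1,\qquad0\le s<w.\tag{8}$$

**Lemma 4.** *Let $f_0\in\mathcal F_\beta$ with $0<\beta\le1$.*

*(a) We have $vJ(v)\le\omega(v)$. As $v\downarrow0$, $\omega(v)=o(v^\beta)$ if $\beta<1$, and $\omega(v)=O(v)$ if $\beta=1$.*

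*(b) Let $0\le t\le v$ with $v>0$, and let $G$ be positive and integrable on $\mathbb R^{nd}$, where $t$, $v$ and $G$ may depend on $n$. Then*
$$\log G(\mathbb X_n)\le\log T_vG(\mathbb X_n+W_t)+O_P(1+n\omega(v)).$$

**Proof.** (a) Convolution does not increase Fisher information, so $J$ is nonincreasing. This gives the first claim.

Let $u=\sqrt{f_0}$, let $Z$ be standard normal, and put $u_\pm=u(y\pm\sqrt sZ)$. Then $\nabla q_s(y)=E[Z(u_+^2-u_-^2)]/(2\sqrt s)$ and $E(u_++u_-)^2\le4q_s(y)$. By the Cauchy–Schwarz inequality,
$$J(s)\le s^{-1}E\big[|Z|^2\,\|u(\cdot+2\sqrt sZ)-u\|_2^2\big].$$
By Plancherel's theorem, $|z|^{-2\beta}\|u(\cdot+z)-u\|_2^2$ is bounded, and it tends to zero with $z$ when $\beta<1$. Dominated convergence finishes the proof of (a).

(b) Put $w=(t+v)/2$. The two variables
$$\frac{G(\mathbb X_n)\,q_w^{\otimes n}(\mathbb X_n+W_w)}{f_0^{\otimes n}(\mathbb X_n)\,T_wG(\mathbb X_n+W_w)}\qquad\text{and}\qquad\frac{T_wG(\mathbb X_n+W_w)}{T_vG(\mathbb X_n+W_t)}$$
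have mean one. For the first, integrate over $\mathbb X_n$ with $\mathbb X_n+W_w$ fixed. For the second, condition on $\mathbb X_n+W_t$. Put
$$\Xi_s=\log q_s^{\otimes n}(\mathbb X_n+W_s)-\log q_w^{\otimes n}(\mathbb X_n+W_w).$$
By Markov's inequality, it suffices to show that $E\Xi_0^+\le1+n\omega(v)$.

We use a form of de Bruijn's identity [11]. By Itô's formula, $\log q_s$ evaluated along a $d$-dimensional Brownian motion started from $f_0$ has drift $\Delta q_s/q_s-|\nabla\log q_s|^2/2$. We have $\int|\Delta q_s|\le C/s$, $\int\Delta q_s=0$ and $\omega(w)<\infty$. So for $s>0$ the martingale part is square integrable, and $E\Xi_s=\frac n2\int_s^wJ$.

As $s\downarrow0$, $\Xi_s\to\Xi_0$ almost surely, because $q_s\to f_0$ locally uniformly. By (8), $E\Xi_s^-\le1$. Hence $E\Xi_s^+\le1+n\omega(v)$, and Fatou's lemma applies. $\square$

The next lemma provides the sieve.

**Lemma 5.** *Assume (B1) and $d=\kappa+4\beta$ with $0<\beta\le1$. Suppose that the KL property holds at $f_0\in\mathcal F_\beta$. Then there is a sequence $h_n$ such that*
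$$nh_n^d\to0,\qquad1+n\omega(h_n^2)=o(n^2h_n^d),\qquad\Pi(\lambda_1\le h_n^2\mid\mathbb X_n)\to0\ \text{ in probability}.$$

**Proof for $\beta<1$.** Take $h=n^{-1/(\kappa+2\beta)}$. Then $nh^d=h^{2\beta}$ and $n^2h^d=nh^{2\beta}=h^{-\kappa}$, so Lemma 4(a) gives the first two claims. Lemma 4(b), with $G=M_S$, $t=0$ and $v=h^2$, together with Lemma 3, gives
$$\log\{M_S(\mathbb X_n)/M(\mathbb X_n)\}\le-ch^{-\kappa}+o_P(h^{-\kappa}).\qquad\square$$

The case $\beta=1$ needs a further argument, which is given in the Appendix.

## 4. $L_1$-consistency of normal mixtures

**Theorem 2.** *Let $d\ge3$, and let $\mu$ satisfy (B1) with $\kappa\ge d-4\min(\beta,1)$. For any mixing prior, the posterior is $L_1$-consistent at every $f_0\in\mathcal F_\beta$ at which the KL property holds.*

The proof modifies the prior so that it favors the bad densities, and adds a little noise to the data. Theorem 1 shows that even this modified posterior is consistent.

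**Proof.** Condition (B1) persists when $\kappa$ is decreased, with a larger $C_0$, and $\mathcal F_\beta$ grows when $\beta$ is decreased. So we may assume that $\beta\le1$ and $d=\kappa+4\beta$. Take $h=h_n$ from Lemma 5, and choose $b=b_n$ such that
$$1+n\omega(h^2)=o(b),\qquad b=o(n^2h^d).$$
In particular, $b\to\infty$ and $b=o(n)$. Fix $\epsilon\in(0,1)$ and let $D=\{\lambda_1>h^2,\ \|f-f_0\|>\epsilon\}$. It is enough to prove that $\Pi(D\mid\mathbb X_n)\to0$, and we may assume that $\Pi(D)>0$.

Put $t=\eta h^2$ with $\eta=\epsilon/(2\sqrt{2d})$. If $\lambda_1(\Sigma)>h^2$ and $v\le2t$, Pinsker's inequality gives
$$\|f_{\Sigma+vI,P}-f_{\Sigma,P}\|\le\|\phi_d(\cdot,\Sigma+vI)-\phi_d(\cdot,\Sigma)\|\le\sqrt{2d}\,\eta=\epsilon/2.\tag{9}$$

Let $\mathbb Y_n=\mathbb X_n+W_t$ and $G=M_D+e^{-b}M_{D^c}$. Since $e^{-b}M\le G\le M$, Lemma 3 gives $T_{2t}G\le e^{b+C_0t}T_tG$. Also, $2\,\partial_v\log T_vG=\Delta T_vG/T_vG$. Apply (7) with cutoffs to $T_vG$ and $U=(q_t^{\otimes n})^{1/2}$, integrating over $v\in[t,2t]$ before removing the cutoff. We obtain
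$$\int_t^{2t}E\Big|\nabla\log T_vG(\mathbb Y_n)-\tfrac12\nabla\log q_t^{\otimes n}(\mathbb Y_n)\Big|^2dv\le2(b+C_0t)+\frac{ntJ(t)}4.$$
So there is a nonrandom $v\in[t,2t]$ with
$$E|\nabla\log T_vG(\mathbb Y_n)|^2\le\frac{4(b+C_0t)+n\omega(t)}{t}=o\big(n^2t^{(d-2)/2}\big).\tag{10}$$

Define $\Pi_n$ by reweighting $\Pi$ with $1_D+e^{-b}1_{D^c}$, normalizing, and then replacing $\Sigma$ by $\Sigma+vI$. Its marginal likelihood is $T_vG$ divided by a constant not exceeding one.

We apply Theorem 1 with $g_n=q_t$ and bandwidth $\sqrt t$. Condition (A1) holds by construction, and (A3) is (10). For (A2), recall that the KL property gives $M(\mathbb X_n)\ge e^{-cn}f_0^{\otimes n}(\mathbb X_n)$ eventually almost surely, for every $c>0$ [3, Lemma 4]. By Lemma 4(b) and (8),
$$\log T_vG(\mathbb Y_n)\ge\log M(\mathbb X_n)-b-o_P(b)\ge\log q_t^{\otimes n}(\mathbb Y_n)-o_P(n).$$

Theorem 1 and (9) now show that $T_vM_D(\mathbb Y_n)/T_vG(\mathbb Y_n)\to0$ in probability. Hence, with probability tending to one,
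$$T_vM_D(\mathbb Y_n)\le e^{-b}\,T_vM(\mathbb Y_n).$$
Moreover, $E[T_vM(\mathbb Y_n)\mid\mathbb X_n]=T_{v+t}M(\mathbb X_n)\le e^{3C_0t}M(\mathbb X_n)$. Applying Lemma 4(b) to $M_D$, we conclude that
$$\log\Pi(D\mid\mathbb X_n)=\log\frac{M_D(\mathbb X_n)}{M(\mathbb X_n)}\le-b+o_P(b).\qquad\square$$

## 5. Inconsistency

Like Barron's example [2,3], our construction uses random oscillating densities whose average is close to $f_0$. The additional difficulty is that $\mu$ is given and $\Sigma$ is independent of $P$. The posterior is thus free to erase the oscillations by enlarging $\Sigma$, and we must make that unprofitable.

For $0<\alpha<1$, consider the density
$$f_0(x)\propto\phi_d(x,I)\Big\{1+\delta_0\sum_{k\ge1}\sum_{l=1}^d2^{-\alpha k}\cos(2^kx_l)\Big\},\qquad\delta_0\,d\sum_{k\ge1}2^{-\alpha k}=\frac12.\tag{11}$$
The factor in braces is a Weierstrass function. It is $\alpha$-Hölder and takes values in $[1/2,3/2]$. Consequently
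$$\big\|\sqrt{f_0}(\cdot+z)-\sqrt{f_0}\big\|_2\le C|z|^\alpha,\tag{12}$$
and $f_0\in\mathcal F_\beta$ for every $\beta<\alpha$.

**Theorem 3.** *Let $\mu$ satisfy (B2). Suppose that either*

*(a) $d>\kappa+4$ and $f_0$ is any member of $\mathcal F_1$, or*

*(b) $0<\alpha<1$, $d>\kappa+4\alpha$ and $f_0$ is given by (11).*

*Then there are a mixing prior with full weak support and a nonrandom sequence $n_j\to\infty$ such that the KL property holds at $f_0$ and*
$$\Pi(\|f-f_0\|>2-2^{-j}\mid\mathbb X_{n_j})\to1\quad\text{almost surely}.$$

Let $R_n(f)=\prod_if(X_i)/f_0(X_i)$. For a finite measure $\nu$ on mixing distributions, put $I_n(\nu,A)=\int_AR_n\,d(\mu\times\nu)$, and write $I_n(\nu)$ when $A$ is the whole space. The mean of $I_n(\nu)$ is the total mass of $\nu$.

Call a set $V$ of mixing distributions *separated* if $F_0$ is outside the weak closure of $\{F_{\Sigma,P}:P\in V,\ \Sigma\text{ arbitrary}\}$. Finite unions of separated sets are separated.

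We shall use one fact about weak limits. Suppose that $F_{\Sigma_k,P_k}\to F_0$ weakly. The characteristic functions are bounded in modulus by $\exp(-z^T\Sigma_kz/2)$, so the $\Sigma_k$ are bounded and the $P_k$ are tight. Therefore
$$F_0=P*N(0,\Sigma)\quad\text{for some limit point $P$ of }(P_k)\text{ and some }\Sigma\ge0.\tag{13}$$

The first of the following lemmas, proved in the Appendix, reduces the problem to one sample size at a time.

**Lemma 6.** *Suppose that for every $\epsilon\in(0,1)$ and all large $n$ there is a subprobability measure $\nu$, carried by a separated set, such that with probability at least $1-\epsilon$,*
$$I_n(\nu)\ge e^{-\epsilon n},\qquad I_n(\nu,\{\|f-f_0\|\le2-\epsilon\})\le\epsilon I_n(\nu).\tag{14}$$
*Then some mixing prior with full weak support satisfies the limit in Theorem 3. It can be chosen to give positive mass to each of any countably many prescribed separated singletons.*

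For a density $g$, write $g_\Sigma=g*\phi_d(\cdot,\Sigma)$. Given $0<\alpha\le1$ with $d>\kappa+4\alpha$, set
$$h=n^{-1/(\kappa+2\alpha)},\qquad b=nh^{2\alpha}=h^{-\kappa},\qquad s=h\log n,\qquad N=\lceil n^2/b\rceil.$$
Note that $N/n\to\infty$. Let $\nu_n$ be the law of the empirical measure of $N$ independent draws from $g$.

**Lemma 7.** *Assume (B2). Let $g>0$ satisfy, whenever $\lambda_d(\Sigma)\le1$,*
$$\int f_0\,\frac{g_\Sigma}{g}\le1,\qquad\int f_0\log\frac{g}{g_\Sigma}\le C\lambda_d(\Sigma)^\alpha.\tag{15}$$
*Then $\log I_n(\nu_n)\ge\log R_n(g)-O_P(b)$. Suppose also that, for some $c>0$,*
$$\Pr\big\{I_n(\nu_n,\{\lambda_d>s^2\})\le R_n(g)e^{-cns^{2\alpha}}\big\}\to1.\tag{16}$$
*Then $I_n(\nu_n,\{\|f-f_0\|\le2-\epsilon\})/I_n(\nu_n)\to0$ in probability for every $\epsilon>0$.*

**Proof.** Expand $\prod_if(X_i)$ as a sum over assignments of observations to atoms, and keep only the injective assignments. For $N\ge2n$,
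$$\int\prod_if_{\Sigma,P}(X_i)\,d\nu_n(P)\ge\prod_{i<n}\Big(1-\frac iN\Big)\prod_ig_\Sigma(X_i)\ge e^{-b}\prod_ig_\Sigma(X_i).$$
Let $L_\Sigma=\sum_i\log(g_\Sigma/g)(X_i)$. For $\lambda_d\le h^2$, (15) gives $Ee^{L_\Sigma}\le1$ and $EL_\Sigma\ge-Cb$, so $EL_\Sigma^-\le1+Cb$. The first claim follows from (B2) and Jensen's inequality for $\mu$ conditioned on $\{\lambda_d\le h^2\}$.

If $\lambda_d\le s^2$, then $f$ puts mass $1-o(1)$ on the balls of radius $s\log n$ about the $N$ atoms. Their total volume is $O(h^{d-\kappa-4\alpha}\log^{2d}n)\to0$. Hence $\|f-f_0\|\to2$ uniformly over these densities. Since $ns^{2\alpha}/b\to\infty$, (16) shows that the remaining matrices contribute negligibly. $\square$

**Proof of Theorem 3.** *A tilted density.* Choose $r>0$ such that $\int(1-\cos z^Tx)f_0(x)\,dx\le1/4$ for $|z|\le r$. Let $\zeta$ be uniform on this ball, and put $\psi(x)=E\cos\zeta^Tx$. For $0<\delta\le1/3$, define
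$$w=a(1+\delta\psi),\qquad g=f_0/w,$$
where $a$ makes $g$ a density. Then $a\delta\le1$, $1/2\le w\le2$ and $w\le e^{3\delta}$. With a hat denoting the characteristic function, $\operatorname{Re}\hat g(\zeta)\ge1/2$ and
$$\int wf_{\Sigma,P}=a+a\delta\,E\big[e^{-\zeta^T\Sigma\zeta/2}\operatorname{Re}\hat P(\zeta)\big].\tag{17}$$
Since $\int wg=1$, it follows that
$$\int wg_\Sigma\le1-\frac{a\delta}2E\big[1-e^{-\zeta^T\Sigma\zeta/2}\big]\le1-c\delta\min\{1,\lambda_d(\Sigma)\}.\tag{18}$$

As $w$ is not constant, $\int wf_0=\int w^2g=1+2\gamma$ for some $\gamma>0$. Let
$$V=\{P:E|\operatorname{Re}\hat P(\zeta)-\operatorname{Re}\hat g(\zeta)|\le\gamma\}.$$
By (17) and (18), $\int wf_{\Sigma,P}\le1+\gamma$ for all $P\in V$ and all $\Sigma$. Thus $V$ is separated, and it contains the law $G_\delta$ with density $g$.

We shall use Lemma 6 with the singletons $\{G_{1/k}\}$, $k\ge3$. We have $g_\Sigma\ge e^{-3\delta}(f_0)_\Sigma$, and in both cases we show below that $\int f_0\log\{f_0/(f_0)_\Sigma\}\to0$ as $\Sigma\to0$. Together with (B2), this gives the KL property. It remains to verify (14).

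*Case (a).* Take $\alpha=1$ and the tilted density $g$ with $4\delta<\epsilon$. The first part of (15) follows from (18).

For the second part, note that $2\,\partial_\tau g_{\tau\Sigma}=\operatorname{tr}(\Sigma\nabla^2g_{\tau\Sigma})$. After a linear change of variables, (7) gives
$$\partial_\tau\int U^2\log g_{\tau\Sigma}\ge-\tfrac12\lambda_d(\Sigma)\int|\nabla U|^2.$$
Integrate over $\tau\in(0,1)$, and take $U=\sqrt{f_0}$ with cutoffs. The limits are justified because $g_{\tau\Sigma}\to g>0$ locally uniformly and $f_0\log(g/g_\Sigma)\ge-wg_\Sigma$, which is integrable. We get
$$\int f_0\log(g/g_\Sigma)\le\tfrac12\lambda_d(\Sigma)\int|\nabla\sqrt{f_0}|^2.$$
The same argument applies with $g=f_0$.

Next, $E[R_n(f)/R_n(g)]=(\int wf)^n\le\exp\{n(\int wf-1)\}$. Under $\nu_n$, the quantity $\int wf$ is an average of $N$ independent variables in $[1/2,2]$ with mean $\int wg_\Sigma$. Hoeffding's lemma and (18) give
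$$E\big[I_n(\nu_n,\{\lambda_d>s^2\})/R_n(g)\big]\le\exp(-c\delta ns^2+n^2/N).$$
Since $n^2/N\le b=o(ns^2)$, this proves (16).

Let $\nu$ be the restriction of $\nu_n$ to $V$. By Jensen's inequality in $\zeta$ and Hoeffding's lemma,
$$\nu_n(V^c)\le\inf_{\tau>0}2e^{-\tau\gamma+\tau^2/(2N)}=2e^{-N\gamma^2/2}.$$
So $I_n(\nu_n-\nu)\le e^{-n}$ with probability tending to one. Since $R_n(g)\ge e^{-3\delta n}$, Lemma 7 gives (14).

*Case (b).* Now take $g=f_0$ and $\nu=\nu_n$. Every term of (11) contributes positively to $\hat f_0$. Hence
$$a_k:=\int\cos(2^kx_l)f_0(x)\,dx\ge c2^{-\alpha k},$$
and $a_k$ does not depend on $l$.

The set of mixing distributions with at most $N$ atoms is separated. Otherwise (13) would hold with $P$ finitely supported. The matrix $\Sigma$ would be nonsingular, because $F_0$ has a density. Then $\hat f_0$ would have Gaussian decay, contrary to the bound on $a_k$.

The first part of (15) is trivial. For $\lambda_d\le1$, the ratio $f_0/(f_0)_\Sigma$ is uniformly bounded, since $f_0\asymp\phi_d(\cdot,I)$. So the KL divergence from $f_0$ to $(f_0)_\Sigma$ is at most a constant times the squared Hellinger distance. By convexity and (12), that distance is at most $C\lambda_d^\alpha$. This proves (15).

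For (16), choose $k$ with $1/s\le2^k<2/s$, and put $\vartheta=e^{-1/(2d)}$. Let
$$A_n=\Big\{n^{-1}\sum_i\cos(2^kX_{il})\ge(1+\vartheta)a_k/2\ \text{ for all }l\Big\}.$$
Since $na_k^2\ge cns^{2\alpha}\to\infty$, we have $\Pr(A_n)\to1$.

If $\lambda_d(\Sigma)>s^2$, then $\Sigma_{ll}\ge s^2/d$ for some $l$. For this $l$, under $\nu_n$, the integral $\int\cos(2^kx_l)\,dF$ is an average of $N$ independent variables in $[-1,1]$ with mean at most $\vartheta a_k$. Apply Hoeffding's lemma first to the observations and then to the atoms, with $\tau=(1-\vartheta)a_k/4$:
$$\int F^{\otimes n}(A_n)\,d\nu_n\le\exp\Big\{-\frac{n\tau(1-\vartheta)a_k}2+\frac{n\tau^2}2+\frac{n^2\tau^2}{2N}\Big\}\le e^{-n\tau^2}.$$
Thus $E[1_{A_n}I_n(\nu_n,\{\lambda_d>s^2\})]\le e^{-cns^{2\alpha}}$, which proves (16). As $R_n(g)=1$, Lemma 7 gives (14). $\square$

## 6. The exact condition

The two preceding theorems combine into the main result.

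**Theorem 4.** *Let $d\ge3$ and $\beta>0$, and let $\mu$ satisfy (B1) and (B2) with the same $\kappa>0$. The following are equivalent.*

*(i) For every $f_0\in\mathcal F_\beta$ and every mixing prior $\Pi^*$, the KL property of $\mu\times\Pi^*$ at $f_0$ implies $L_1$-consistency at $f_0$.*

*(ii) $\kappa\ge d-4\min(\beta,1)$.*

**Proof.** Theorem 2 shows that (ii) implies (i). Suppose that (ii) fails. If $\beta\ge1$, apply Theorem 3(a) to a normal density. If $\beta<1$, apply Theorem 3(b) with $\alpha\in(\beta,1)$ such that $d>\kappa+4\alpha$. $\square$

**Remark 1.** The densities (11) lie between two positive multiples of a normal density. They therefore meet all the conditions placed on $f_0$ in Theorem 2 of [12]. Since $\alpha$ may be arbitrarily small, the exponent $\kappa=d$ cannot be lowered over that class when the mixing prior is general. Over $\mathcal F_1$, with $d>4$, it can be lowered by exactly four, and further smoothness brings no gain.

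**Remark 2.** The priors in Theorem 3 depend on $f_0$ and are not Dirichlet processes, so there is no conflict with [10]. Theorem 2 gives convergence in probability. We do not claim almost sure convergence.

We finish with the inverse Wishart prior and with an untruncated version of the prior in Corollary 2 of [12], where $k>d$ was required.

**Corollary 1.** *Let $d\ge3$ and $\beta>0$.*

*(a) If $\Sigma$ is inverse Wishart, statement (i) of Theorem 4 holds if and only if $d\le6$ and $\beta\ge(d-2)/4$. For $d\ge7$, every $f_0\in\mathcal F_1$ admits an inconsistent mixing prior with the KL property.*

*(b) If $k>0$ and $\Sigma^{-k}$ has a nonsingular Wishart distribution with scale matrix $\lambda I$, statement (i) holds if and only if $k\ge d/2-2\min(\beta,1)$.*

**Proof.** (a) Here $m(\Sigma)\propto|\Sigma|^{-a}\exp\{-\operatorname{tr}(\Psi\Sigma^{-1})/2\}$, with $a>0$ and $\Psi$ positive definite. The derivative in (B1) is
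$$\tfrac12\operatorname{tr}(\Psi\Sigma^{-2})-a\operatorname{tr}\Sigma^{-1}\ge c\lambda_1^{-2}-C.$$
The set $\{h^2I/2\le\Sigma\le h^2I\}$ has volume of order $h^{d(d+1)}$, and $m\ge\exp(-Ch^{-2})$ on it. So (B1) and (B2) hold with $\kappa=2$.

(b) The Jacobian of $\Sigma\mapsto\Sigma^{-k}$ is a product of divided differences. Thus, for a real constant $a$,
$$m(\Sigma)\propto|\Sigma|^{-a}e^{-\operatorname{tr}\Sigma^{-k}/(2\lambda)}\prod_{i\le j}\int_0^1\{\tau\lambda_i+(1-\tau)\lambda_j\}^{-k-1}d\tau.$$
The derivative in (B1) is at least $k\lambda_1^{-k-1}/(2\lambda)-C/\lambda_1$, and $m\ge\exp(-Ch^{-2k})$ on the set used in (a). So both conditions hold with $\kappa=2k$. $\square$

## Appendix

**Proof of Lemma 5 for $\beta=1$.** Here $d=\kappa+4$. Let $p_n$ be the posterior mean of $f$ given $\mathbb X_n$. Put $\psi_n=\log(p_n/f_0)$ and $J_0=\int|\nabla f_0|^2/f_0$.

Apply (7) with cutoffs to the marginal likelihood of $n+1$ observations and $U=(f_0^{\otimes(n+1)})^{1/2}$. The gradient of the log marginal likelihood in the last observation is $\nabla\log p_n$. By symmetry and Lemma 3,
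$$(n+1)\,E\int f_0\big|\nabla\psi_n+\tfrac12\nabla\log f_0\big|^2+2c_0E\Lambda_{n+1}\le\frac{(n+1)J_0}4+2C_0.$$
Hence $E\int f_0|\nabla\psi_n|^2=O(1)$ and $E\Lambda_n=O(n)$. Expanding the square also gives
$$\frac{2c_0}{n+1}E\Lambda_{n+1}\le\frac{2C_0}{n+1}-E\int\nabla\psi_n\cdot\nabla f_0.\tag{19}$$
We shall show that the last term tends to zero.

*Step 1: $E\|p_n-f_0\|\to0$.* Fix $\epsilon\in(0,1)$, and take the cube $B$ and the cells used in the proof of Theorem 1. Under $F^{\otimes n}$, a union bound over signs and Hoeffding's inequality show that $\sum_Q|\mathbb F_n(Q)-F(Q)|>\epsilon$ has probability at most $(2/e)^{\epsilon^2n/2}$. Lemma 1 and (2) therefore give
$$\limsup_nE\int_B|\bar p_n-f_0|\le2\epsilon.$$

Let $h=\eta n^{-1/(d-2)}$, and let $p_n'=E_n[f\,1\{\lambda_1>h^2\}]$. Then $E\|p_n-p_n'\|\le h^{\kappa+2}E\Lambda_n\le\epsilon$ for a small fixed $\eta$. So $\limsup E\int_B|\bar p_n'-f_0|\le3\epsilon$.

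Let $x$ be uniform on $B$ and independent of the data, and let $Q$ be its cell. Apply Lemma 2 on the concentric cube of side $3\rho$, with $G=p_n$, $G'=p_n'$ and $r=h$. Note that $h\le\rho$ for large $n$ and $\rho^d/h^{d-2}=O(1)$. The enlarged cubes have bounded overlap and $f_0$ is bounded below on their union, so $E\mathcal E^2=O(1)$. The lemma gives
$$\sup_Qp_n'\le Ke^\ell\quad\text{with }1\le K=O_P(1),\qquad\langle|\log p_n-\ell|\rangle_Q=o_P(1).$$
Since $\min(e^z,K)\le1+K|z|$,
$$\bar p_n'(x)\le\langle\min(p_n,Ke^\ell)\rangle_Q\le e^\ell(1+o_P(1)).$$
Also $\log p_n(x)=\ell+o_P(1)$. Thus $\Pr\{p_n(x)<(1-\epsilon)\bar p_n'(x)\}\to0$.

On $B$ we have
$$(f_0-p_n)^+\le f_0\,1\{p_n<(1-\epsilon)\bar p_n'\}+|f_0-\bar p_n'|+\epsilon\bar p_n'.$$
It follows that $\limsup E\int(f_0-p_n)^+\le5\epsilon$, which proves Step 1.

*Step 2.* Let $\varphi$ be a smooth vector field with compact support inside a cube $B'$, and let $x,y$ be independent and uniform on $B'$. By Step 1, $\psi_n(x)-\psi_n(y)\to0$ in probability. By the Poincaré inequality this difference is bounded in $L_2$, so it tends to zero in $L_1$. As $\int\operatorname{div}\varphi=0$,
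$$E\int\nabla\psi_n\cdot\varphi=-|B'|\,E[\{\psi_n(x)-\psi_n(y)\}\operatorname{div}\varphi(x)]\to0.$$
Such fields are dense in $L_2(dx/f_0)$, and
$$\Big|E\int\nabla\psi_n\cdot(\nabla f_0-\varphi)\Big|\le C\Big(\int\frac{|\nabla f_0-\varphi|^2}{f_0}\Big)^{1/2}.$$
So the last term of (19) tends to zero, and $E\Lambda_n=o(n)$.

Finally, take $h_n=L_nn^{-1/(d-2)}$, where $L_n\to\infty$ so slowly that $h_n^{\kappa+2}E\Lambda_n\to0$ and $nh_n^d\to0$. Markov's inequality gives $E\,\Pi(\lambda_1\le h_n^2\mid\mathbb X_n)\to0$. Since $nh_n^{d-2}\to\infty$, we also have $1+n\omega(h_n^2)=O(nh_n^2)=o(n^2h_n^d)$. $\square$

**Proof of Lemma 6.** Let $\Gamma$ be a finite measure carried by a separated set. There are finitely many bounded continuous functions such that each corresponding $F$ differs from $F_0$, by a fixed amount, in the integral of one of them. Hoeffding's inequality and Fubini's theorem then give, as in [9],
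$$\Pr\{I_n(\Gamma)\le e^{-cn}\}\to1\quad\text{for some }c>0.\tag{20}$$

By (13), a finitely supported $P$ forms a separated singleton unless $F_0$ has a mean equal to that of $P$. So there is a weakly dense sequence $P_1,P_2,\dots$ of separated singletons that includes the prescribed ones. We construct
$$\Pi^*\propto\sum_j\pi_j\big(\delta_{P_j}+\nu^{(j)}\big)$$
recursively, starting from $\pi_1=1/2$ and $n_0=0$.

At step $j$, the measure $\Gamma_j=\sum_{i\le j}\pi_i\delta_{P_i}+\sum_{i<j}\pi_i\nu^{(i)}$ is already defined and satisfies (20) with some $c_j>0$. Put $\epsilon_j=\min(2^{-j},c_j/2)$. Choose $n=n_j>n_{j-1}$ and $\nu^{(j)}$ such that (14) holds with $\epsilon=\epsilon_j$ and
$$\Pr\{I_n(\Gamma_j)>e^{-c_jn}\}\le2^{-j},\qquad e^{-c_jn/2}+e^{-n}\le4^{-j}\pi_j.$$
Then set $\pi_{j+1}=\pi_je^{-2n}/2$.

The sum $\Gamma_j'$ of all terms with index greater than $j$ has mass at most $e^{-2n}$. So $I_n(\Gamma_j')\le2^je^{-2n}$ with probability at least $1-2^{-j}$. Outside an event of probability at most $3\cdot2^{-j}$, both inequalities in (14) hold and
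$$I_n(\Gamma_j)+I_n(\Gamma_j')\le2^{-j}\pi_je^{-\epsilon_jn}\le2^{-j}\pi_jI_n(\nu^{(j)}).$$
In that case $\Pi(\|f-f_0\|\le2-2^{-j}\mid\mathbb X_{n_j})\le2^{1-j}$. The Borel–Cantelli lemma completes the proof. $\square$

## References

[1] N. Bariletto, S.G. Walker, Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support, arXiv:2612.37389, 2026.

[2] A.R. Barron, The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions, Technical Report 7, Department of Statistics, University of Illinois, 1988.

[3] A. Barron, M.J. Schervish, L. Wasserman, The consistency of posterior distributions in nonparametric problems, Ann. Statist. 27 (1999) 536–561.

[4] A. Canale, P. De Blasi, Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation, Bernoulli 23 (2017) 379–404.

[5] M.D. Donsker, S.R.S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, Comm. Pure Appl. Math. 28 (1975) 1–47.

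[6] S. Ghosal, J.K. Ghosh, R.V. Ramamoorthi, Posterior consistency of Dirichlet mixtures in density estimation, Ann. Statist. 27 (1999) 143–158.

[7] A. Lijoi, I. Prünster, S.G. Walker, On consistency of nonparametric normal mixtures for Bayesian density estimation, J. Amer. Statist. Assoc. 100 (2005) 1292–1296.

[8] L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Trans. Inform. Theory 54 (2008) 4750–4755.

[9] L. Schwartz, On Bayes procedures, Z. Wahrsch. Verw. Gebiete 4 (1965) 10–26.

[10] W. Shen, S.T. Tokdar, S. Ghosal, Adaptive Bayesian multivariate density estimation with Dirichlet mixtures, Biometrika 100 (2013) 623–640.

[11] A.J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Inform. Control 2 (1959) 101–112.

[12] Y. Wu, S. Ghosal, The $L_1$-consistency of Dirichlet mixtures in multivariate Bayesian density estimation, J. Multivariate Anal. 101 (2010) 2411–2419.
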